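# ON THE DISPERSION OF OJA'S MEDIAN AND OTHER SIMPLEX MEDIANS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oja's affine equivariant median in $R^d$, like the univariate median, minimizes a piecewise linear function, so there is no sample Hessian from which to estimate its dispersion. We consider i.i.d. observations whose density is bounded by a multiple of $(1+|x|)^{-10d}$, with no assumption of continuity or symmetry. The ordinary delete one jackknife, which is inconsistent for $d=1$, is shown to estimate the asymptotic dispersion matrix consistently for every $d\ge2$. For $d\ge3$ it is $n^{1/2}$-consistent and asymptotically efficient. The same is true of all the simplex medians that link Oja's median to the $L_1$ median. For Oja's median in the plane, we find the minimax rate over classes of such densities that satisfy a weighted Hölder condition of order $s\in(0,1]$. It is $n^{-s}$ for $s<1/2$, $n^{-1/2}\log n$ for $s=1/2$ and $(n^{-1}\log n)^{1/2}$ for $s>1/2$, and the jackknife attains it in each case. Without the Hölder condition, no estimate is uniformly consistent in the plane.

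*Key words and phrases:* Affine equivariance, asymptotic efficiency, delete one jackknife, Funk transform, minimax rate, Oja median, $U$-statistic.

## 1. Introduction

The large sample variance of the univariate median involves the value of the density at one point, and so it cannot be estimated nonparametrically at the rate $n^{-1/2}$. The delete one jackknife is not even consistent for it (Efron (1982)), and the bootstrap estimate has an error of order $n^{-1/4}$ (Hall and Martin (1988)). General results on the jackknife therefore require either a smooth estimator or the deletion of a growing number of observations (Shao and Wu (1989), Shao (1993)).

Bose and Chaudhuri (1993) found that the multivariate $L_1$ median behaves quite differently. Assuming only a locally bounded density, they estimated its dispersion matrix at the rate $n^{-1/2}$ for $d\ge3$, and at nearly that rate for $d=2$. They concluded that the usual difficulties belong to univariate data. Their method is to average the Hessian of the Euclidean norm over a part of the sample. It thus depends on a feature that the loss function acquires when $d\ge2$. Moreover, the $L_1$ median is not affine equivariant.

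The median of Oja (1983) is a more demanding test of that conclusion. It minimizes the total volume of the simplices formed by a variable point and $d$ observations. It is affine equivariant and reduces to the ordinary median for $d=1$. Its criterion is piecewise linear in *every* dimension, so the sample Hessian vanishes wherever it exists. Simplices with fewer vertices give a family of medians joining it to the $L_1$ median (see Paindaveine (2022), and Godichon-Baggioni and Sallé (2026) for recursive estimation). Asymptotic normality of Oja's median was studied by Oja and Niinimaa (1985) for normal data. It was obtained by Arcones *et al.* (1994) and Bose (1998) when the expected criterion has a nondegenerate quadratic expansion. The work closest to the present problem is that of Nadar *et al.* (2003), who gave representations of the dispersion matrix in symmetric and elliptical models and discussed its estimation. We know of no earlier determination of the best possible rate.

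We show that, under a bound on the density and its tails, the dispersion of every simplex median can be estimated efficiently at the rate $n^{-1/2}$ when $d\ge3$. The estimate that does this is the delete one jackknife, with no smoothing parameter and no splitting of the sample. For Oja's median in the plane, some of the univariate difficulty survives. We measure it exactly over Hölder classes, and the jackknife is again optimal in rate.

## 2. The estimate, main results and discussion

Let $d\ge2$, and let $X,X_1,X_2,\ldots$ be i.i.d. with density $f$ on $R^d$. Write $|\cdot|$ for the Euclidean norm of vectors and matrices, and put $\langle x\rangle=1+|x|$.

**Condition 2.1.** $f(x)\le L\langle x\rangle^{-10d}$ for all $x$.

The class of these densities is denoted by $\mathcal F_0(L)$.

Fix $m\in\{1,\ldots,d\}$. For affinely independent points $\mathbf x=(x_1,\ldots,x_m)$, put
$$V(\mathbf x)=|(x_2-x_1)\wedge\cdots\wedge(x_m-x_1)|,$$
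with $V=1$ if $m=1$. Let $\nu_{\mathbf x}$ be surface measure on the sphere of unit vectors normal to the affine hull of $\mathbf x$. For $m=d$ this is counting measure on two points. Define
$$q(a;\mathbf x)=V(\mathbf x)\int|u^T(a-x_1)|\,\nu_{\mathbf x}(du),\qquad 
\dot q(a;\mathbf x)=V(\mathbf x)\int u\,\mathrm{sgn}\{u^T(a-x_1)\}\,\nu_{\mathbf x}(du).$$
The first integral is proportional to the distance from $a$ to the affine hull. Hence $q$ is a constant multiple of the $m$-dimensional volume of the simplex with vertices $a,x_1,\ldots,x_m$. It is convex in $a$, with subgradient $\dot q$.

Let $\mathbb U_n$ denote the average of a kernel over all tuples of distinct observations. The simplex median $\hat\theta_n$ is any measurable minimizer of $\Lambda_n(a)=\mathbb U_nq(a;\cdot)$. It is the $L_1$ median for $m=1$ and Oja's median for $m=d$. Let $\hat\theta_{n,i}$ be any such minimizer computed without $X_i$, and let $\bar\theta_n$ be the mean of these $n$ points. The jackknife estimate of the dispersion of $n^{1/2}\hat\theta_n$ is
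$$\hat\Sigma_n=(n-1)\sum_{i=1}^n(\hat\theta_{n,i}-\bar\theta_n)(\hat\theta_{n,i}-\bar\theta_n)^T .$$
Finally, put
$$\Lambda(a)=E\Lambda_n(a),\qquad \zeta(a,x)=E\dot q(a;x,X_2,\ldots,X_m),\qquad B(a)=E\{\zeta(a,X)\zeta(a,X)^T\}.$$

**THEOREM 2.1.** *Let $d\ge2$ and $1\le m\le d$, and assume Condition 2.1.*

(i) *The function $\Lambda$ has a continuous positive definite Hessian $A(a)$ and a unique minimizer $\theta$. The vector $n^{1/2}(\hat\theta_n-\theta)$ is asymptotically normal with mean zero and dispersion matrix*
$$\Sigma=\Sigma(f)=m^2A(\theta)^{-1}B(\theta)A(\theta)^{-1},$$
*and $\hat\Sigma_n\to\Sigma$ in probability.*

(ii) *If $d\ge3$, then $\Lambda$ has three continuous derivatives, and $\hat\Sigma_n-\Sigma=O_P(n^{-1/2})$ uniformly over $\mathcal F_0(L)$. For each $f$ in this class,*
$$n^{1/2}(\hat\Sigma_n-\Sigma)=n^{-1/2}\sum_{i=1}^n\varphi(X_i)+o_P(1),$$
*where $E\varphi(X)=0$, $E|\varphi(X)|^2<\infty$, and*
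$$\frac{d}{dt}\Sigma\{(1+t\xi)f\}\Big|_{t=0}=E\{\varphi(X)\xi(X)\}$$
*for every bounded $\xi$ with $E\xi(X)=0$.*

The last identity says that $\varphi$ is the efficient influence function. Thus $\hat\Sigma_n$ is asymptotically efficient in the nonparametric model (van der Vaart (1998), Section 25.3).

In the plane we use a further condition, for $0<s\le1$.

**Condition 2.2.** $|f(x+y)-f(x)|\le L\langle x\rangle^{-20}|y|^s$ for all $x\in R^2$ and $|y|\le1$.

Let $\mathcal F_s(L)$ be the class of planar densities satisfying both conditions, and set
$$r_n(s)=\begin{cases}n^{-s},&0\le s<1/2,\\ n^{-1/2}\log n,&s=1/2,\\ (n^{-1}\log n)^{1/2},&1/2<s\le1.\end{cases}$$

**THEOREM 2.2.** *Let $d=m=2$.*

(i) *For $0<s\le1$, we have $\hat\Sigma_n-\Sigma=O_P\{r_n(s)\}$ uniformly over $\mathcal F_s(L)$.*

(ii) *For $0\le s\le1$ and sufficiently large $L$, there is $c>0$ such that, for all large $n$ and every estimate $\tilde\Sigma_n$,*
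$$\sup_{f\in\mathcal F_s(L)}P_f\{|\tilde\Sigma_n-\Sigma(f)|\ge c\,r_n(s)\}\ge c .$$
*In particular, no estimate is uniformly consistent over $\mathcal F_0(L)$.*

Two mechanisms lie behind these results, and we describe them informally. The first concerns the sample. Deleting an observation moves the median by about $1/n$. On the line, such a step crosses a bounded number of kinks of $\Lambda_n$, and no averaging takes place. For Oja's median it crosses about $n^{d-1}$ hyperplanes. That $U$-statistics permit very short steps in numerical differentiation was observed by Hong *et al.* (2015). Here the hyperplanes are strongly dependent, and for $d\ge3$ we need their combined effect with relative error $o_P(n^{-1/2})$.

The second mechanism concerns the population. The matrix $A(a)$ is an average of products of integrals of $f$, with polynomial weights, over hyperplanes through $a$. An individual integral can be discontinuous in $a$. As a function of the normal direction, however, it has $(d-2)/2$ derivatives in $L_2$. Differentiation in $a$ costs one derivative, and the cost can be shared between one factor and the product of the others. Half a derivative is therefore enough, and it first becomes available at $d=3$. In the plane it must come from $f$ itself, which explains the threshold $s=1/2$.

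## 3. Proofs of Theorems 2.1 and 2.2

The points $a,b$ will range over a fixed ball. Unless otherwise indicated, the positive constants $c,C$ depend only on that ball and on $d,L,s$. Surface measure on a sphere is written $du$ or $dv$.

In a Euclidean space of dimension at least two, with unit sphere $S$, polar coordinates and the symmetry of the invariant measure on orthonormal pairs give
$$\int\!\!\int_{S\cap y^\perp}\psi(y,u)\,du\,dy=\int_S\int_{u^\perp}\psi(y,u)\,|y|\,dy\,du. \tag{3.1}$$
Apply this for $i=m,\ldots,j+1$ in turn, taking $y$ to be the component of $x_i-x_1$ normal to the affine hull of $x_1,\ldots,x_{i-1}$. We obtain a formula of Blaschke–Petkantschin type (cf. Schneider and Weil (2008)):
$$\nu_{\mathbf x}(du)\,dx_{j+1}\cdots dx_m=\frac{V(\mathbf x)}{V(x_1,\ldots,x_j)}\,d_Hx_{j+1}\cdots d_Hx_m\;\nu_{x_1,\ldots,x_j}(du), \tag{3.2}$$
where $d_H$ is Lebesgue measure on $H=x_1+u^\perp$.

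The wedge product in $V$ is affine in each $x_i$. So $V\le C\prod\langle x_i\rangle$, and $V^2$ is a polynomial of degree at most two in each $x_i$. In particular, $|\zeta(a,x)|\le C\langle x\rangle$. By (3.2) with $j=1$,
$$\zeta(a,x)=\int u\,\mathrm{sgn}\{u^T(a-x)\}\,w(x,u)\,du,$$
where
$$w(x,u)=\int_{(x+u^\perp)^{m-1}}V(x,x_2,\ldots,x_m)^2\prod_{i\ge2}f(x_i)\,d_Hx_i\le C\langle x\rangle^2 .$$
Define
$$Q(a,x)=\frac2{|x-a|}\int_{u\perp x-a}uu^Tw(x,u)\,du,\qquad\text{so that}\quad |Q(a,x)|\le\frac{C\langle x\rangle^2}{|x-a|}.$$
If $x$ is not on the segment $a_t=a+t(b-a)$, $0\le t\le1$, then
$$\zeta(b,x)-\zeta(a,x)=\int_0^1Q(a_t,x)(b-a)\,dt. \tag{3.3}$$
For continuous $w(x,\cdot)$ this follows by differentiation. Both sides integrate $w(x,\cdot)$ against finite measures, so the identity extends to bounded Borel functions.

Put $A(a)=EQ(a,X)$. By (3.1),
$$A(a)=2\int uu^T\Big\{\int_{(a+u^\perp)^m}V(\mathbf x)^2\prod_{i=1}^m f(x_i)\,d_Hx_i\Big\}du. \tag{3.4}$$
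The following proposition contains the analysis of the population.

**PROPOSITION 3.1.** *Assume Condition 2.1.*

(i) *$A$ is continuous and is the Hessian of $\Lambda$. Also $cI\le A(a)\le CI$, $|\theta|\le C$ and $|B(a)-B(b)|\le C|a-b|$.*

(ii) *If $d\ge3$, then $A$ and $B$ have continuous derivatives bounded by $C$, and*
$$E|Q(a,X)-Q(b,X)|^2\le C|a-b|^{2/5}.$$

(iii) *If $d=m=2$ and Condition 2.2 holds, then*
$$|A(a)-A(b)|\le C\sum_{k\ge0}2^{-2ks}\min(1,2^k|a-b|).$$

PROOF. Write $\mathcal R_ag(u)=\int_{a+u^\perp}g$. By (3.4), each entry of $A(a)$ is a finite linear combination of integrals
$$J(a)=\int p(u)\prod_{i=1}^m\mathcal R_ag_i(u)\,du,$$
where $p$ is a polynomial and each $g_i$ is $f$ times a monomial of degree at most two. For a unit vector $v$ and a function $\psi$ on the sphere, put
$$g_a^{[j]}(v)=\int_0^\infty g(a+rv)r^j\,dr,\qquad F\psi(u)=\int_{v\perp u}\psi(v)\,dv,\qquad F'\psi(u)=\int_{v\perp u}u^T\nabla\psi(v)\,dv .$$
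Here $F$ is the Funk transform, and $\mathcal R_ag=Fg_a^{[d-2]}$.

For each of the functions $g$ above, choose smooth compactly supported $g^k\to g$ in $L_1$, with $|g^k|\le C\langle x\rangle^{2-10d}$. If $a_k\to a$ and $0\le j\le d-2$, then
$$\int|g^k(a_k+x)-g(a+x)|\,|x|^{j+1-d}\,dx\to0 .$$
Since the radial integrals are uniformly bounded, this gives
$$(g^k)^{[j]}_{a_k}\to g_a^{[j]}\quad\text{in }L_2(du). \tag{3.5}$$

(i) The operator $F$ is bounded on $L_2$. By (3.5), the smooth approximations $J_k$ satisfy $J_k(a_k)\to J(a)$ whenever $a_k\to a$. So they converge locally uniformly, and $A$ is continuous. Taking expectations in (3.3) identifies $A$ as the Hessian of $\Lambda$. The same identity and the bounds on $Q$ and $\zeta$ show that $B$ is Lipschitz and $A\le CI$.

By (3.1), $\int\mathcal R_af\,du$ is a constant multiple of $E|X-a|^{-1}\ge c$. Since $\mathcal R_af\le C$, we have $\mathcal R_af(u)\ge c$ on a set of directions of measure at least $c$. Almost every $m$-tuple in a hyperplane $H$ is affinely independent. Condition 2.1 therefore makes the integral of $\prod f(x_i)$ over $H^m\cap\{V<\epsilon\}$ tend to zero with $\epsilon$, uniformly in $H$ and $f$. So the inner integral in (3.4) is at least $c$ on that set of directions, and $A(a)\ge cI$.

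In the same way, $E|e\wedge(X_2-X_1)\wedge\cdots\wedge(X_m-X_1)|\ge c$ for all unit vectors $e$. Hence $\Lambda(a)\ge c|a|-C$ on all of $R^d$. Since $\Lambda(0)\le C$ and $\Lambda$ is strictly convex, $\theta$ exists, is unique, and satisfies $|\theta|\le C$.

(ii) Let $H^\sigma$ be the Sobolev space on the sphere with squared norm $\sum_l(1+l)^{2\sigma}\|\psi_l\|_2^2$, where $\psi_l$ is the spherical harmonic component of degree $l$. For $0<\sigma<1$, an equivalent squared norm is
$$\|\psi\|_2^2+\iint\frac{|\psi(u)-\psi(v)|^2}{|u-v|^{d-1+2\sigma}}\,du\,dv. \tag{3.6}$$
This shows that $H^\sigma\cap L_\infty$ is a Banach algebra, and that multiplication by a smooth function is bounded on $H^{\pm\sigma}$.

By the Funk–Hecke formula (Groemer (1996)), $F$ and $F'$ act on harmonics of degree $l$ as multiplication by $P_l(0)$ and $P_l'(0)$, up to a common constant. Here $P_l$ is the Legendre polynomial of dimension $d$. We have $P_l'(0)=lP_{l-1}(0)$ and $P_{2k+1}(0)=0$. For $d\ge3$,
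$$|P_{2k}(0)|=\frac{1\cdot3\cdots(2k-1)}{(d-1)(d+1)\cdots(d+2k-3)}\le(2k+1)^{-1/2}.$$
Thus $F:L_2\to H^{1/2}$ and $F':L_2\to H^{-1/2}$ are bounded. This is the classical smoothing property of the Funk transform (see Strichartz (1981)).

For smooth compactly supported functions, differentiation under the integral gives
$$\nabla_a\mathcal R_ag(u)=u\,F'g_a^{[d-3]}(u),\qquad
\nabla J(a)=\sum_i\int F'(g_i)_a^{[d-3]}\cdot u\,p\prod_{j\ne i}F(g_j)_a^{[d-2]}\,du. \tag{3.7}$$
In each summand, the first factor is bounded in $H^{-1/2}$ and the remaining product is bounded in $H^{1/2}$. These bounds use only the envelope of the $g_i$. Hence $|\nabla J_k|\le C$.

If $a_k\to a$, the first factor converges in $H^{-1/2}$ by (3.5). The product converges in $L_2$, and therefore weakly in $H^{1/2}$. So $\nabla J_k(a_k)$ has a limit depending only on $a$. It follows that $\nabla J_k$ converges locally uniformly, which proves the assertion about $A$.

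The first identity in (3.7) gives $\|\mathcal R_ag-\mathcal R_bg\|_{H^{-1/2}}\le C|a-b|$. Combining this with the bound in $H^{1/2}$ and using (3.5), we obtain for each of our functions $g$
$$\|\mathcal R_ag-\mathcal R_bg\|_2^2\le C|a-b|. \tag{3.8}$$
Each entry of $Q(a,x)$ is a linear combination of terms
$$\frac{x^\alpha}{|x-a|}\,F\Big(p\prod_{i\ge2}\mathcal R_ag_i\Big)\Big(\frac{x-a}{|x-a|}\Big),\qquad|\alpha|\le2. \tag{3.9}$$
Form $Q^\epsilon$ by convolving each $g_i$ with a smooth probability density of scale $\epsilon$. This averages translates of $g_i$, so (3.8) and polar coordinates about $a$ give $E|Q(a,X)-Q^\epsilon(a,X)|^2\le C\epsilon$.

The smoothed functions $\mathcal R_ag_i(u)$ are Lipschitz in $(a,u)$ with constant $C/\epsilon$. Thus, if $\delta=|a-b|\le\epsilon/2$ and $|x-a|\ge\epsilon$,
$$|Q^\epsilon(a,x)-Q^\epsilon(b,x)|\le C\delta\epsilon^{-2}\langle x\rangle^2/|x-a|.$$
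The region $|x-a|<\epsilon$ contributes at most $C\epsilon$ to the mean square. Altogether,
$$E|Q(a,X)-Q(b,X)|^2\le C(\epsilon+\delta^2\epsilon^{-4}),$$
and we take $\epsilon=\delta^{2/5}$ for small $\delta$. This continuity of $Q$, together with (3.3) and the product rule, shows that $B$ is continuously differentiable.

(iii) Now $F$ is a sum of two rotations, and $F'$ is a sum of two rotated first derivatives. Formula (3.7) remains valid for smooth functions that decay together with their gradients, provided we define
$$g_a^{[-1]}(v)=\int_0^\infty\{g(a+rv)-g(a)1_{r<1}\}\,\frac{dr}r .$$
The subtraction is harmless because $F'$ annihilates constants.

Taking differences of mollifications at the scales $2^{-j}$, write $g_i=\sum_{j\ge0}g_{ij}$ with
$$|g_{ij}|+2^{-j}|\nabla g_{ij}|\le C2^{-js}\langle x\rangle^{-18}.$$
If $|v-v'|=t$, then
$$|g_{ij}(a+rv)-g_{ij}(a+rv')|\le C2^{-js}\min(1,2^jrt)(1+r)^{-18}.$$
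So the increments of both $(g_{ij})_a^{[0]}$ and $(g_{ij})_a^{[-1]}$ are at most $C2^{-js}\min\{2^jt,(2^jt)^{s/4}\}$. By (3.6), for $\sigma=s/2$ and for $\sigma=1-s/2$, the $H^\sigma$ norm of the first function and the seminorm of the second are at most $C2^{j(\sigma-s)}$.

Let $J_{jk}$ be formed from $g_{1j}$ and $g_{2k}$, with $j\ge k$. In both summands of (3.7), use the exponent $s/2$ for $g_{1j}$ and $1-s/2$ for $g_{2k}$. This gives
$$|\nabla J_{jk}|\le C2^{-js/2}2^{k(1-3s/2)},\qquad |J_{jk}|\le C2^{-(j+k)s}.$$
The sums over $j\ge k$ are at most $C2^{k(1-2s)}$ and $C2^{-2ks}$. The terms with $j<k$ are treated symmetrically, and (iii) follows. □

We now turn to the sample. We need three known inequalities, which will be applied entrywise. The first is from Hoeffding (1963). The others are from Giné *et al.* (2000), combined with decoupling (de la Peña and Giné (1999)).

**Fact 3.1.** (a) If a kernel $K$ of fixed order has $|K|\le b$ and variance at most $\tau$, then
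$$|\mathbb U_nK-EK|\le C\{(\tau t/n)^{1/2}+bt/n\}$$
with probability at least $1-2e^{-t}$.

(b) Let $\pi$ be a bounded, symmetric, completely degenerate kernel of order $j$. Put $\gamma_{jl}^2=\operatorname{ess\,sup}E(\pi^2\mid X_1,\ldots,X_l)$. For $p\ge2$,
$$\|\mathbb U_n\pi\|_p\le C_{p,j}\,n^{j/p}\max_{0\le l\le j}n^{-(j+l)/2}\gamma_{jl}.$$

(c) If $j=2$, and $\|\pi\|$ is the norm of the corresponding integral operator on $L_2(f)$, then
$$P(n^2|\mathbb U_n\pi|>t)\le C\exp\Big[-c\min\Big\{\frac{t^2}{n^2\gamma_{20}^2},\ \frac t{n\|\pi\|},\ \Big(\frac{t^2}{n\gamma_{21}^2}\Big)^{1/3},\ \Big(\frac t{\gamma_{22}}\Big)^{1/2}\Big\}\Big].$$

Let $\omega$ be the modulus of continuity of $A$ on the unit ball about $\theta$. Stochastic orders below are uniform over $\mathcal F_0(L)$ when $d\ge3$, and over $\mathcal F_s(L)$ when $d=m=2$ and $s>0$. In the remaining planar cases, $f$ is fixed.

Define
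$$e_{a,h}(\mathbf x)=V(\mathbf x)\,\nu_{\mathbf x}\{u:|u^T(a-x_1)|\le h\}.$$
Any two subgradients of $q(\cdot;\mathbf x)$ at points within distance $h$ of $a$ differ by at most $2e_{a,h}(\mathbf x)$. From (3.2) and the inequality $e_{a,h}^2\le CVe_{a,h}$, we get
$$E(e_{a,h}^{\,j}\mid X_1=x)\le\frac{Ch\langle x\rangle^{j+1}}{|x-a|},\qquad Ee_{a,h}^{\,j}\le Ch\qquad(j=1,2). \tag{3.10}$$
Consequently, for fixed $y$, the variable
$$n\{\Lambda_n(\theta+n^{-1/2}y)-\Lambda_n(\theta)\}-n^{1/2}y^T\mathbb U_n\dot q(\theta;\cdot)$$
has variance $O(n^{-1/2})$. Its mean is $y^TA(\theta)y/2+o(1)$. The convexity argument of Hjort and Pollard (1993) and Hoeffding's projection now give
$$\hat\theta_n-\theta=n^{-1}\sum_i\varphi_0(X_i)+o_P(n^{-1/2}),\qquad\varphi_0(x)=-mA(\theta)^{-1}\zeta(\theta,x). \tag{3.11}$$
For uniformity, apply the same argument along any sequence of densities for which $A(\theta)$ converges. This proves all of Theorem 2.1(i) except the consistency of $\hat\Sigma_n$.

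The jackknife requires an expansion on a much finer scale. Put
$$M=n^{1/(8d)},\qquad h_n=\frac{M^2}{n},\qquad h_0=\frac d{n^2},\qquad
\rho=\begin{cases}n^{-2/5},&d\ge3,\\(n^{-1}\log n)^{1/2},&d=2,\end{cases}$$
and let $\eta=\rho^{d-1}+n^{-1}$. Define
$$W=\{x:|x|\le M,\ |x-\theta|\ge\rho\},\qquad\Gamma=\{a\in n^{-2}Z^d:|a-\theta|\le\rho/2\}.$$
Let $\hat a$ be a point of $\Gamma$ nearest to $\hat\theta_n$. With probability tending to one,
$$\max_i|X_i|\le M,\qquad n^{-1}\sum_i\langle X_i\rangle\le C,\qquad|\hat\theta_n-\theta|\le\rho/4,$$
and we work on this event. Note that $V\le CM^d$ when all its arguments have norm at most $M$. Also,
$$\langle x\rangle^3/|x-a|\le C/\rho\qquad(x\in W,\ |a-\theta|\le\rho/2). \tag{3.12}$$

For a symmetric kernel $K$, let $\Delta_n(K)$ be the sum of the terms of order at least two in the Hoeffding decomposition of $\mathbb U_nK$. Let $D_n$ be the maximum of $|\Delta_n(K)|/h$ over the following pairs $(K,h)$, where $a,b\in\Gamma$:
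$$\begin{aligned}K&=K_{a,b}=\{\dot q(b;\cdot)-\dot q(a;\cdot)\}1_{W^m},& h&=|b-a|+n^{-1}\le2h_n;\\ K&=e_{a,h_0}1_{W^m},& h&=n^{-1}.\end{aligned} \tag{3.13}$$
The number of pairs is bounded by a power of $n$, and each satisfies $|K|\le2e_{a,h}1_{W^m}$. Put
$$\tau_n=\sup_{|a-\theta|\le\rho/2}E\{|Q(a,X)-Q(\theta,X)|^21_W(X)\},$$
$$S_n=\frac1n\sum_{i:\,|X_i-\theta|<\rho}\big(|X_i-\hat a|^{-1}+M^d\log n\big),$$
$$\varepsilon_n=\omega(2h_n)+\eta+\Big(\frac{\tau_n\log n}n\Big)^{1/2}+\frac{\log n}{n\rho}+D_n+S_n .$$
Finally, let
$$\beta_a(x_1,\ldots,x_{2m-1})=\dot q(a;x_1,\ldots,x_m)\,\dot q(a;x_1,x_{m+1},\ldots,x_{2m-1})^T,$$
so that $E\beta_a=B(a)$, and define
$$\tilde A_n=A(\hat\theta_n)+m(\mathbb U_n-E)\{Q(\theta,\cdot)1_W\},\qquad\tilde B_n=B(\hat\theta_n)+(\mathbb U_n-E)\beta_\theta .$$
Since $E|Q(\theta,X)1_W(X)|^2\le C\log n$, we have
$$\tilde A_n-A(\theta)=O_P\{\omega(n^{-1/2})+(n^{-1}\log n)^{1/2}\},\qquad\tilde B_n-B(\theta)=O_P(n^{-1/2}). \tag{3.14}$$

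**PROPOSITION 3.2.** *Under Condition 2.1, if $\varepsilon_n=o_P(1)$, then*
$$\hat\Sigma_n=m^2\tilde A_n^{-1}\tilde B_n\tilde A_n^{-1}+O_P(\varepsilon_n)+o_P(n^{-1/2}).$$

PROOF. Let $\mathbb U_n^{(i)}$ denote the average over the $m$-tuples that contain $X_i$. Apply Fact 3.1(a), conditionally on $X_i$, to $e_{a,h}$ restricted to arguments of norm at most $M$. Its variance is at most $CM^d$ times its mean. By (3.10) and a union bound, with probability tending to one,
$$\mathbb U_n^{(i)}e_{a,h}\le Ch\big\{\langle X_i\rangle^2/|X_i-a|+M^d\log n\big\} \tag{3.15}$$
for all $i$, all $a\in\Gamma$ and all $h\in[n^{-1},1]$. By monotonicity it suffices to check dyadic values of $h$.

*Step 1.* We claim that, uniformly over $|b-\hat\theta_n|\le h_n$ and all subgradients $z$ of $\Lambda_n$ at $b$,
$$z=\tilde A_n(b-\hat\theta_n)+O_P(\varepsilon_n)\,(|b-\hat\theta_n|+n^{-1}). \tag{3.16}$$

Define $Q^W(a,x)$ by replacing $f$ with $f1_W$ in $Q$ and multiplying by $1_W(x)$. The integral of $\langle x\rangle^2f1_{W^c}$ over any hyperplane is at most $C\eta$. The same bound holds for $E\{|Q(a,X)|1_{W^c}(X)\}$. Hence
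$$|Q^W(a,x)-Q(a,x)1_W(x)|\le\frac{C\eta\langle x\rangle^2}{|x-a|}1_W(x),\qquad EQ^W(a,X)=A(a)+O(\eta).$$
By (3.3), $E(K_{a,b}\mid X_1=x)=\bar Q(x)(b-a)$ almost everywhere, where $\bar Q=\int_0^1Q^W(a_t,\cdot)\,dt$. The function $\bar Q-Q(\theta,\cdot)1_W$ is bounded by $C/\rho$, and its second moment is at most $C(\tau_n+\eta^2\log n)$. Fact 3.1(a) and a union bound show that its centered sample mean is $O_P(\varepsilon_n)$, uniformly over $a,b\in\Gamma$.

Now take $b$ as in the claim, let $b'\in\Gamma$ be nearest to it, and put $h=|b-\hat\theta_n|+2/n$. The Hoeffding decomposition gives
$$\mathbb U_nK_{\hat a,b'}=\tilde A_n(b'-\hat a)+O_P(\varepsilon_n)h .$$
Express $z$ and $0$ as averages of subgradients of the individual terms of $\Lambda_n$, at $b$ and at $\hat\theta_n$ respectively. Tuples outside $W^m$ contribute at most $ChS_n$ to the difference, by (3.15). For tuples in $W^m$, replace these subgradients by $\dot q(b';\cdot)$ and $\dot q(\hat a;\cdot)$. By (3.10) and (3.12), the cost is at most
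$$4\max_{a\in\Gamma}\mathbb U_n(e_{a,h_0}1_{W^m})\le C(h_0/\rho+D_n/n)\le C\varepsilon_n/n .$$
This proves (3.16).

*Step 2.* Let $\Lambda_{n,i}$ be the criterion without $X_i$. Then
$$\Lambda_n=(1-m/n)\Lambda_{n,i}+(m/n)\,\mathbb U_n^{(i)}q .$$
Put $Z_i(a)=\mathbb U_n^{(i)}\dot q(a;\cdot)$ and $z_i=Z_i(\hat\theta_{n,i})$. We have $|Z_i(a)|\le C\langle X_i\rangle$ for every $a$, and $(m/n)z_i$ is a subgradient of $\Lambda_n$ at $\hat\theta_{n,i}$.

By (3.14) and (3.16), with probability tending to one, the outward slope of $\Lambda_n$ at distance $h_n$ from $\hat\theta_n$ is at least $cM^2/n$ in every direction. Convexity gives the same lower bound farther out. Since $|(m/n)z_i|\le CM/n$, every $\hat\theta_{n,i}$ lies within $h_n$ of $\hat\theta_n$. Now (3.16) gives $|\hat\theta_{n,i}-\hat\theta_n|\le C\langle X_i\rangle/n$ and then, uniformly in $i$,
$$n(\hat\theta_{n,i}-\hat\theta_n)=m\tilde A_n^{-1}z_i+O_P(\varepsilon_n)\langle X_i\rangle . \tag{3.17}$$

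*Step 3.* We have $n^{-1}\sum_i\langle X_i\rangle^3/|X_i-\hat a|\le O_P(1)+CS_n$. So (3.15) yields
$$n^{-1}\sum_i\langle X_i\rangle\,|z_i-Z_i(\hat a)|=O_P(h_nM^d\log n)=o_P(n^{-1/2}).$$
The mean of the $Z_i(\hat a)$ is a subgradient of $\Lambda_n$ at $\hat a$, and is $O_P(n^{-1})$ by (3.16). In the expansion of $n^{-1}\sum_iZ_i(a)Z_i(a)^T$, a fraction $O(n^{-1})$ of the terms have an additional repeated index. These terms have an integrable bound that does not depend on $a$. Hence the sample covariance matrix of the $z_i$ is $\mathbb U_n\beta_{\hat a}+o_P(n^{-1/2})$.

Restrict $\beta_a-\beta_\theta$ to arguments of norm at most $M$. This changes its mean by $O(M^{2-9d})=O(n^{-1})$. The restricted kernel is bounded by $CM^{2d}=Cn^{1/4}$. For $a\in\Gamma$, its second moment is at most $Cn^{1/4}\rho$, by (3.10). Fact 3.1(a) therefore gives
$$\max_{a\in\Gamma}|(\mathbb U_n-E)(\beta_a-\beta_\theta)|=o_P(n^{-1/2}).$$
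Thus $\mathbb U_n\beta_{\hat a}=\tilde B_n+o_P(n^{-1/2})$, and the proposition follows from (3.17). □

### 3.1 *The case $d\ge3$*

Since $n\rho^d\to0$, we have $S_n=0$ with probability tending to one. Proposition 3.1 gives $\omega(2h_n)\le Ch_n$ and $\tau_n\le C\rho^{2/5}$. All the deterministic terms of $\varepsilon_n$ are therefore $o(n^{-1/2})$.

It remains to bound $D_n$, which vanishes if $m=1$. Let $m\ge2$, take a pair from (3.13), and apply Fact 3.1(b) to its Hoeffding components of order $j\ge2$. For $j+l\ge4$, use the bound $\gamma_{jl}\le CM^d=Cn^{1/8}$. By (3.10) and (3.12),
$$\gamma_{30}^2\le Ch,\qquad\gamma_{21}^2\le Ch/\rho .$$

For $\gamma_{20}$, let $\ell$ be the distance from $a$ to the line through $x_1$ and $x_2$. Use (3.2) with $j=2$, together with $V\le C|x_2-x_1|\langle x_1\rangle\prod_{i\ge3}\langle x_i\rangle$. The unit normals to the line form a sphere of dimension $d-2\ge1$, so
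$$E(|K|\mid X_1=x_1,X_2=x_2)\le CM^3\min(1,h/\ell)\le CM^3(h/\ell)^{3/4}.$$
If $\alpha$ is the angle between $x_1-a$ and $x_2-a$, then
$$\ell^{-1}\le(|x_1-a|^{-1}+|x_2-a|^{-1})/\sin\alpha .$$
Since $d\ge3$, polar coordinates give $E\ell^{-3/2}\le C$. Thus $\gamma_{20}\le CM^3h_n^{3/4}\le Cn^{-9/16}$.

Together these bounds give $\|\Delta_n(K)\|_p\le C_pn^{d/p}n^{-25/16}$. Recall that $h\ge n^{-1}$ and that there are only polynomially many pairs. Taking $p$ large, we conclude that $D_n=o_P(n^{-1/2})$. Hence
$$\hat\Sigma_n=m^2\tilde A_n^{-1}\tilde B_n\tilde A_n^{-1}+o_P(n^{-1/2}).$$
Here $A$ is Lipschitz and $E|Q(\theta,X)|^2\le C$. So $\tilde A_n-A(\theta)=O_P(n^{-1/2})$, and the uniform rate follows.

Now fix $f$. Write $A,B$ for the values at $\theta$, and $\dot A,\dot B$ for the derivatives there. Define
$$\varphi_A(x)=m\{Q(\theta,x)-A\}+\dot A[\varphi_0(x)],$$
$$\varphi_B(x)=\sum_{j=1}^{2m-1}\{E(\beta_\theta\mid X_j=x)-B\}+\dot B[\varphi_0(x)].$$
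Both are centered and square integrable. Removing the factor $1_W$ from $\tilde A_n$ changes it by a centered term of variance $o(n^{-1})$. By (3.11) and Hoeffding's projection, $\tilde A_n$ and $\tilde B_n$ are asymptotically linear with influence functions $\varphi_A$ and $\varphi_B$. The stated expansion of $\hat\Sigma_n$ follows, with
$$\varphi=m^2A^{-1}\varphi_BA^{-1}-A^{-1}\varphi_A\Sigma-\Sigma\varphi_AA^{-1}.$$

Under the density $(1+t\xi)f$, both $\Lambda(a)$ and $B(a)$ are polynomials in $t$. Proposition 3.1, applied at finitely many small values of $t$, shows that their coefficients are of class $C^3$ and $C^1$ respectively. By the implicit function theorem, the median has derivative $E(\varphi_0\xi)$ at $t=0$. By (3.4) and the chain rule, the matrices $A$ and $B$ evaluated at the median have derivatives $E(\varphi_A\xi)$ and $E(\varphi_B\xi)$. Hence $\Sigma$ has derivative $E(\varphi\xi)$. This proves Theorem 2.1 for $d\ge3$.

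### 3.2 *The case $d=2$*

There may now be observations within distance $\rho$ of $\theta$, and we first show that none is too close to $\hat a$. Put $\theta_i^\circ=\theta+n^{-1}\sum_{j\ne i}\varphi_0(X_j)$. By (3.11), $\max_i|\hat a-\theta_i^\circ|=o_P(n^{-1/2})$. Since $\theta_i^\circ$ is independent of $X_i$,
$$P\big(\min_i|X_i-\theta_i^\circ|\le\epsilon n^{-1/2}\big)\le\pi L\epsilon^2 .$$
Therefore $\max_i|X_i-\hat a|^{-1}=O_P(n^{1/2})$, and so $\max_i|X_i-\theta|/|X_i-\hat a|=O_P(1)$. Replacing $\hat a$ by $\theta$ in $S_n$ and taking expectations gives
$$S_n=O_P(\rho+\rho^2M^2\log n)=O_P(\rho).$$

For $m=2$, we bound $D_n$ by Fact 3.1(c). By (3.10) and (3.12),
$$\gamma_{20}^2\le Ch,\qquad\gamma_{21}^2\le Ch/\rho,\qquad\gamma_{22}\le CM .$$
Schur's test gives $\|\pi\|\le\sup_xE|K(x,X)|\le Ch/\rho$. Take $t=Nn^2h\rho$, with a constant $N\ge1$. Since $nh\ge1$ and $n\rho^2=\log n$, the first two terms in the minimum are at least $cN\log n$. The other two exceed a positive power of $n$. Taking $N$ large, a union bound gives $D_n=O_P(\rho)$.

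Under Condition 2.1 alone, $\tau_n\le C\log n$ and $A$ is continuous. So $\varepsilon_n=o_P(1)$, and consistency follows from Proposition 3.2 and (3.14). This completes the proof of Theorem 2.1.

Suppose next that $m=2$ and Condition 2.2 holds. The line integrals $\int g_i(a+rv)\,dr$ are then Hölder of order $s$ in $(a,v)$. By (3.9), for $x\in W$ and $|a-\theta|\le\rho/2$,
$$|Q(a,x)-Q(\theta,x)|\le C\langle x\rangle^3\rho^s|x-\theta|^{-1-s}.$$
Hence $\tau_n\le C$, and
$$\hat\Sigma_n-\Sigma=O_P\{\omega(n^{-1/2})+\rho\}.$$
By Proposition 3.1(iii), $\omega(\delta)$ is $O(\delta^{2s})$ for $s<1/2$, $O\{\delta\log(1/\delta)\}$ for $s=1/2$, and $O(\delta)$ for $s>1/2$. This proves Theorem 2.2(i).

### 3.3 *Lower bounds for $d=m=2$*

We use Le Cam's two point method (Tsybakov (2009), Theorem 2.2). It suffices to find $f_0,f_1\in\mathcal F_s(L)$ such that
$$\int(f_1-f_0)^2/f_0=O(n^{-1}),\qquad|\Sigma(f_1)-\Sigma(f_0)|\ge c\,r_n(s).$$

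Both densities will be close to the standard normal density $f_*$. Their medians $\theta_0,\theta_1$ will satisfy
$$|\theta_1-\theta_0|+\int\langle x\rangle^2|f_1-f_0|=O(n^{-1/2}).$$
The matrices $B$ at the two medians then differ by $O(n^{-1/2})$. For $f_*$, the matrix $B(0)$ is a positive multiple of $I$, by symmetry and because $x^T\zeta(0,x)<0$ for $x\ne0$. The identity
$$A=2B^{1/2}(B^{1/2}\Sigma B^{1/2})^{-1/2}B^{1/2}$$
shows that $A$ is a locally Lipschitz function of the positive definite pair $(B,\Sigma)$. Since $n^{1/2}r_n(s)\to\infty$, it is enough to separate the two matrices $A$ by $c\,r_n(s)$.

First let $s>1/2$. Take $f_0=f_*$ and $f_1=(f_*+g)/(1+\int g)$, where
$$g(x)=(n\log n)^{-1/2}\chi_n(|x|)/|x| .$$
Here $\chi_n$ is a smooth cutoff with values in $[0,1]$, supported on $[n^{-1/8},1]$, equal to one on $[2n^{-1/8},1/2]$, and with derivative $O(n^{1/8})$. The function $g$ and its gradient tend uniformly to zero. Also $\int g^2=O(n^{-1})$ and $\int g=o(n^{-1/2})$. Both medians are zero by symmetry. In (3.4), the terms containing $g$ are nonnegative definite, and the cross term has trace at least
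$$c\,(n\log n)^{-1/2}\int\chi_n(r)\,\frac{dr}r\ge c\,(n^{-1}\log n)^{1/2}.$$
The normalization has an effect of order $o(n^{-1/2})$, so this gives the required separation.

Now let $0\le s\le1/2$. Parametrize the lines through $a$ by their slope $z$, and write $y=a_2-za_1$ for the intercept. By (3.4), $A_{22}(a)=\mathcal A_a(f,f)$, where
$$\mathcal A_a(g,\tilde g)=4\iiint(t-t')^2g(t,y+zt)\,\tilde g(t',y+zt')\,dt\,dt'\,dz .$$
Fix a nonzero smooth $\chi\ge0$ supported in $(1,2)\times(-1,1)$. For $x=(x_1,x_2)\in R^2$, put
$$g_\lambda(x)=\chi(x)\cos\{(\lambda x_2+1)/x_1\}.$$
On the line above, its phase is $\lambda z+(1+\lambda y)/t$.

Let $\lambda$ be large and $|a|\le1/\lambda$. Only bounded slopes contribute, and the second part of the phase has bounded derivatives in $z$. Three integrations by parts in $z$ give, for $|\mu|\le1$ and $0<\lambda'\le\lambda/2$,
$$\mathcal A_a\{g_\lambda,f_*(\cdot-\mu)\}=O(\lambda^{-3}),\qquad\mathcal A_a(g_\lambda,g_{\lambda'})=O(\lambda^{-3}). \tag{3.18}$$
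The product formula for cosines similarly gives
$$\mathcal A_a(g_\lambda,g_\lambda)=\Psi(\lambda a)+O(|a|+\lambda^{-3}), \tag{3.19}$$
where
$$\Psi(b)=2\iiint(t-t')^2\chi(t,zt)\chi(t',zt')\cos\Big\{(1+b_2-zb_1)\Big(\frac1t-\frac1{t'}\Big)\Big\}\,dt\,dt'\,dz .$$
This function is smooth. Since $|1/t-1/t'|<1/2$ on the support, $\partial_2\Psi(0)<0$.

Let $\kappa$ and $\epsilon$ be small positive constants, chosen in that order. If $s<1/2$, let $\mathcal L=\{\kappa n^{1/2}\}$. If $s=1/2$, let $\mathcal L$ consist of the numbers $2^{-k}\kappa n^{1/2}$, $k\ge0$, that exceed $n^{2/5}$. Put
$$g=\epsilon\sum_{\lambda\in\mathcal L}\lambda^{-s}g_\lambda,\qquad f_j=f_*(\cdot-\mu_j)+g,\qquad\mu_0=0,\quad\mu_1=(0,n^{-1/2})^T .$$
Integration by parts gives $\int g=o(n^{-1})$. The common normalizing factor is therefore $1+o(n^{-1})$, and we suppress it. We have $|g|\le C\epsilon$ and
$$|g(x)-g(x')|\le C\epsilon\sum_{\lambda\in\mathcal L}\lambda^{-s}\min(1,\lambda|x-x'|)\le C\epsilon|x-x'|^s .$$
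So, for small $\epsilon$ and large $L$, both densities belong to $\mathcal F_s(L)$ and $f_0\ge f_*/2$. Since $f_1-f_0=f_*(\cdot-\mu_1)-f_*$, the two required integral bounds hold.

We next locate the medians. As a function of $x$, the vector $\dot q(a;x,x')$ is affine on each side of the line through $a$ and $x'$. One integration by parts in the second coordinate gives
$$\Big|\int\dot q(a;x,x')g_\lambda(x)\,dx\Big|\le C\langle x'\rangle/\lambda .$$
The purely normal term in the gradient of the criterion for $f_j$ vanishes at $\mu_j$. By Proposition 3.1(i), it follows that
$$|\theta_j-\mu_j|\le C\epsilon\sum_{\lambda\in\mathcal L}\lambda^{-1-s}\le C\epsilon\kappa^{-1}n^{-1/2}\le\kappa n^{-1/2}$$
when $\epsilon$ is small enough. Thus $|\lambda\theta_j|\le2\kappa$ for $\lambda\in\mathcal L$, and $n^{1/2}(\theta_1-\theta_0)$ lies within $2\kappa$ of $(0,1)^T$. For small $\kappa$, this implies
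$$\Psi(\lambda\theta_0)-\Psi(\lambda\theta_1)\ge c\lambda n^{-1/2}.$$

The purely normal contributions to the two values of $A_{22}$ differ by $O(n^{-1/2})$. By (3.18) and (3.19),
$$\mathcal A_{\theta_0}(f_0,f_0)-\mathcal A_{\theta_1}(f_1,f_1)\ge c\,\epsilon^2n^{-1/2}\sum_{\lambda\in\mathcal L}\lambda^{1-2s}-O(n^{-1/2}).$$
The right side is of order $n^{-s}$ for $s<1/2$, and of order $n^{-1/2}\log n$ for $s=1/2$. This completes the proof of Theorem 2.2.

## 4. Concluding remarks

(a) For Oja's median, $\hat\Sigma_n$ is affine equivariant if the minimizers are chosen equivariantly, for example as centroids of the sets of minimizers. Under Condition 2.1, and when $\Sigma$ is nonsingular, it yields affine equivariant confidence ellipsoids of asymptotically correct level in every dimension $d\ge2$.

(b) In the plane, $A(a)$ is a quadratic functional of $f$ resembling the integral of a squared univariate density. For the latter, the critical smoothness is $1/4$ (Bickel and Ritov (1988)). The threshold $1/2$ in Theorem 2.2 has a different source. The two densities used for $s\le1/2$ share the same rough component, and the difficulty comes entirely from not knowing the point at which $A$ must be evaluated.

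(c) No fixed amount of additional smoothness restores the rate $n^{-1/2}$ for Oja's median in the plane. In the first construction of Section 3.3, replace $n^{-1/8}$ by $n^{-\delta}$ with $\delta>0$ small. Any prescribed number of derivatives of $g$ then tend uniformly to zero, while the separation remains of order $(n^{-1}\log n)^{1/2}$.

(d) The exponent $10d$ in Condition 2.1 was chosen to keep the truncations simple, and we have not determined the weakest tail condition. For $m=1$, the split sample estimate of Bose and Chaudhuri (1993) needs none. Our proofs also use convexity, so they do not cover medians defined by maximizing halfspace or simplicial depth.
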